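# BALI: Minimax Inference for Sparse SVD Regression with Many Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse singular value decomposition (SVD) of the coefficient matrix organizes a multi-response regression into layers, each linking a few features to a few responses. Existing confidence intervals for one layer require the other layers to be few, jointly very sparse, and nearly uncorrelated with it. We determine what the other layers actually cost. Suppose that there are at most $r$ layers, each with at most $s$ features and $t$ responses, and that the Gaussian design has unknown covariance. In a regime where $r(s+t)$ may be nearly as large as the sample size $n$, the minimax length of a confidence interval for a leading layer has order $n^{-1/2}+\psi\log(npq)/n$. Here $\psi=s+t$ for the singular value, $\psi=s\sqrt r+t$ for an entry of the left singular vector, and $\psi=\sqrt{rs(s+t)}+t$ for an entry of the right singular vector. Thus nuisance layers accumulate as $\sqrt r$ rather than $r$, and right vectors can be polynomially harder than left vectors. The asymmetry disappears when all layers are strong, and the rank disappears when the design covariance is known. The rates are attained by a procedure called balanced layer inference (BALI), which yields asymptotically normal estimators in the root-$n$ regime.

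## 1 Introduction

Multi-task learning predicts many responses from one set of features. Its basic statistical model is the multi-response regression
$$Y=XC+E,\tag{1}$$
with responses $Y\in\mathbb R^{n\times q}$, design $X\in\mathbb R^{n\times p}$, coefficient matrix $C$ and noise $E$. When $p$ and $q$ are large, an interpretable way to reduce dimension is to assume that $C$ has an SVD
$$C=\sum_j d_jl_jv_j^T\tag{2}$$
with sparse singular vectors. Each term is a layer, or latent pathway, and $u_j=d_jl_j$ is its left factor vector. One wants to know how strong a layer is and whether a given feature or response belongs to it.

Uematsu et al. (2019) estimated (2) by sparse orthogonal factor regression. Zheng, Zhou, Fan and Lv (2025) then developed SOFARI, which gives asymptotically normal estimators of $u_k$ and $d_k^2$ through Neyman orthogonality on Stiefel manifolds. Their theory restricts the other layers in three ways.

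- The total number of nonzero loadings in all layers must be $o(\sqrt n/\log(pq))$, even with sample splitting.
- The singular values must decay geometrically, which together with the rate conditions limits the rank to $O(\log n)$.
- Weighted sample covariances between the latent factors $Xl_j$ must be $o(n^{-1/2})$. For singular values of constant order, this fails even for a standard Gaussian design.

They also suggested that right singular vectors could be harder than left ones. Zheng, Zhou and Lv (2025) treated right vectors under conditions of the same kind on factor correlations. This leaves open which restrictions belong to the problem, and whether the asymmetry between the two sides is real.

For one response, debiased inference originates with Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai and Guo (2017) found the minimax length $n^{-1/2}+s\log(p)/n$ under unknown design covariance, and Xie and Huang (2026) studied general loadings. Bellec and Romon (2021) treated entries and rows of a row-sparse $C$, passing the $\sqrt n$ sparsity barrier when the precision matrix is known or sparse. For spectral targets, Janková and van de Geer (2021) debiased the first sparse principal component under a sparse inverse Hessian. Optimality results without sparsity include Koltchinskii et al. (2020) and Li, Cai, Poor and Chen (2021). To our knowledge, the effect of a growing number of sparse layers has not been determined.

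We determine it up to constants. With at most $r$ layers, each having at most $s$ features and $t$ responses, the minimax length is of order $n^{-1/2}+\psi\log(npq)/n$, with $\psi$ as follows.

| Target | Unknown design covariance | Unknown covariance, all layers strong | Known identity covariance |
|---|---|---|---|
| $d_k$ | $s+t$ | $s+t$ | $s+t$ |
| Entry of $l_k$ or $u_k$ | $s\sqrt r+t$ | $s\sqrt r+t$ | $s+t$ |
| Entry of $v_k$ | $\sqrt{rs(s+t)}+t$ | $s\sqrt r+t$ | $s+t$ |

All nine rates coincide when $r$ is bounded. When $r$ grows, total sparsity is the wrong measure of difficulty: root-$n$ inference can remain possible with $n/\mathrm{polylog}(npq)$ nonzero loadings. No condition on factor correlations or on sparsity of the precision matrix is needed.

Several ingredients have antecedents. Balancing weights come from Javanmard and Montanari (2014) and Athey et al. (2018). Exact balance on selected features appears in Zhang and Zhang (2014) and Li, Zheng, Zhou and Zhu (2021). Our iteration is related to thresholded power methods (Ma, 2013; Yuan and Zhang, 2013). Hiding a confounder in the design covariance is the lower bound device of Cai and Guo (2017). The new elements are a bias bound in which layers add in quadrature, a debiasing direction that requires no sparse inverse, and priors that align many hidden layers while keeping them exactly sparse and orthogonal.

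Section 2 presents the procedure, Section 3 gives its theory and the lower bounds, and Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Balanced layer inference

Fix the index $k$ of the target layer and a constant $M\ge k+2$. Let $\mathcal C$ be the set of matrices having an SVD (2) with at most $r$ terms such that
$$\|l_j\|_0\le s,\quad \|v_j\|_0\le t\ \ \text{for all } j,\qquad d_1\le M,\qquad d_j-d_{j+1}\ge 1/M\ \ \text{for } j\le k.\tag{3}$$
Singular values are in decreasing order and equal zero beyond the rank. Layers after the $k$th may be tied or arbitrarily weak, and $r$ is only an upper bound. Put
$$L=\log(npq),\qquad \lambda=\sqrt{sL/n},\qquad \gamma=\sqrt{(s+t)L/n}.$$

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_{(s)}$ for the Euclidean norm of the $s$ largest entries of $x$ in magnitude. The notation $x_S$ or $C_S$ sets entries or rows outside $S$ to zero. Let $\|C\|_{\rm sp}$ be the maximum of $\xi^TCw$ over unit vectors with $\|\xi\|_0\le2ks$ and $\|w\|_0\le 2kt$. Constants in $\lesssim$ and $\asymp$ depend only on $k$ and $M$, and on $\alpha$ and $c_1$ where these appear. The tuning constants $A$ and $A_1$ are chosen large enough, in that order.

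Let $\rho=1-1/(2M^2)$ and $J=\lceil\log(1/\gamma)/\log(1/\rho)\rceil$. We use disjoint batches of observations: three of size $\lfloor n/12\rfloor$, then $J$ of sizes $m_i=\lfloor n(i^{-2}+J^{-1})/12\rfloor$, and a final one of size $\lfloor n/2\rfloor$.

### 2.1 Balancing weights

Consider a batch $(X,Y)$ of size $m$, together with a feature set $S$ and a vector $\xi_0$ obtained from other batches. Let $\Xi=\{\xi+c\xi_0:\|\xi\|_0\le2ks,\ c\in\mathbb R\}$. By default $\xi_0=0$.

**Definition 1 (Balancing weights).** A matrix $\Omega\in\mathbb R^{m\times p}$, depending only on $(X,S,\xi_0)$, is balancing if $\varrho(\xi)=X^T\Omega\xi/m-\xi$ satisfies, for all $\xi\in\Xi$,
$$\varrho(\xi)_S=0,\qquad \|\varrho(\xi)\|_{(s)}\le A\sqrt{sL/m}\,\|\xi\|,\qquad \|\Omega\xi\|\le A\sqrt m\,\|\xi\|.$$

Lemma 2 shows that such a matrix exists with high probability. If none exists, set $\Omega=0$. The balanced estimate $\widehat C=\Omega^TY/m$ satisfies
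$$\xi^T(\widehat C-C)w=h(\xi)^Tw+Z(\xi,w),\tag{4}$$
where $h(\xi)=C^T\varrho(\xi)$ is the bias and $Z(\xi,w)=(\Omega\xi)^TEw/m$ is the noise.

**Proposition 1.** *For balancing weights and $\xi\in\Xi$, we have $h(\xi)=\sum_j\beta_jv_j$ with*
$$|\beta_j|\le A\sqrt{sL/m}\,\|\xi\|\,\|(u_j)_{S^c}\|,\qquad \|h(\xi)\|\le A\sqrt{sL/m}\,\|\xi\|\,\|C_{S^c}\|_F.$$

Each layer contributes bias along its own right singular vector. These vectors are orthonormal, so the contributions add in quadrature. This is the source of $\sqrt r$.

### 2.2 Screening

**Step 1.** On the first batch, let $\bar C$ minimize $\|Y-XC'\|_F$ over $C'\in\mathcal C$. Let $S_1$ be its row support.

**Step 2.** On the second batch, compute $\widehat C$ with the set $S_1$. Let $\widetilde C=\sum_j\tilde d_j\tilde l_j\tilde v_j^T$ minimize $\|\widehat C-C'\|_{\rm sp}$ over $\mathcal C$. Let $T$ be its column support, and let $S_2$ be the union of $S_1$ and its row support.

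**Step 3.** Let $\mathcal N$ be a $1/n$-net of the $s$-sparse unit vectors in $\mathbb R^p$, of size at most $(3np)^s$. For $\xi\in\mathcal N$, obtain $w_\xi$ by keeping the $t$ largest entries of $\widetilde C^T\xi$ in magnitude. On the third batch, compute $\widehat C$ with $S_2$. Choose $S_3$ with $|S_3|\le rs$ to minimize
$$\max_{\xi\in\mathcal N}\|(\widehat Cw_\xi)_{S_3^c}\|_{(s)}.$$
All later batches use $S=S_2\cup S_3$. Note that $|S|\le3rs$ and $|T|\le rt$.

**Proposition 2.** *Under Conditions 1–2 of Section 3.1, the following hold with probability $1-O(n^{-1})$.*

*(a) $\|\bar C-C\|_F\lesssim\sqrt r\gamma$.*

*(b) After a choice of sign for each pair $(l_j,v_j)$, $\ |\tilde d_j-d_j|+\|\tilde l_j-l_j\|+\|\tilde v_j-v_j\|\lesssim\gamma$ for $j\le k$.*

*(c) For every layer $j$,*
$$\|(u_j)_{S^c}\|\lesssim\gamma,\qquad d_j\|(v_j)_{T^c}\|\lesssim\gamma,\qquad d_j\|(u_j)_{S^c}\|\lesssim\lambda+\gamma^2.$$

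We use the signs from (b) throughout. Part (c) says that a weak layer may leave mass $\gamma$ outside $S$, whereas a strong layer leaves only $\lambda+\gamma^2$.

### 2.3 Debiased estimators

Write vectors in $\mathbb R^{p+q}$ as $a=(a',a'')$, and put $|a|_*=\max\{\|a'\|_{(s)},\|a''\|_{(t)}\}$. Let
$$H=\begin{pmatrix}0&C\\C^T&0\end{pmatrix},\qquad z=(l_k,v_k),$$
so that $Hz=d_kz$. Let $H_0$ be the same dilation of the first $k$ layers, and define
$$B=(H-H_0)/d_k,\qquad R=(d_kI-H_0)^+,$$
where $+$ denotes the pseudoinverse. By (3), $\|B\|\le1-M^{-2}$. Define $\tilde z,\widetilde H_0,\widetilde R$ in the same way from $\widetilde C$.

Our vector target is $\theta=a^Tz$ for a given unit vector $a$. Debiasing requires an approximate solution of $(d_kI-H)w=a$ modulo $z$. The exact solution may have too many nonzero entries to be estimated accurately. We only need the residual to be small in $|\cdot|_*$, and we achieve this by shrinking each term of a Neumann series.

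**Step 4.** Set $a_0=a$. For $i=1,\dots,J$, compute $\widehat C_i$ on the batch of size $m_i$ with $\xi_0=a_{i-1}'$, and let $\widehat H_i$ be its dilation. Put
$$g_i=(\widehat H_i-\widetilde H_0)a_{i-1}/\tilde d_k,\qquad \epsilon_i=A_1\sqrt{(s+t)L/m_i}\,\|a_{i-1}\|,$$
$$a_i=\arg\min\{\|x\|:\ |x-g_i|_*\le\epsilon_i,\ \ x''_T=(g_i'')_T\}.\tag{5}$$
Finally set $\bar a=\sum_{i=0}^Ja_i$ and $w=\widetilde R\bar a$.

**Proposition 3.** *Let $\delta_i=a_i-Ba_{i-1}$. Under Conditions 1–2, the following hold with probability $1-O(n^{-1})$.*

*(a) For $1\le i\le J$, $\ \|a_i\|\le\rho^i$, $\ |\delta_i|_*\lesssim i\rho^i\gamma$, and $\|(a_i'')_{T^c}\|\le\|(Ba_{i-1})''_{T^c}\|$.*

*(b) $\|w\|\lesssim1$, $\ w^T\tilde z=0$, and $|(d_kI-H)w-a-cz|_*\lesssim\gamma$ for some $|c|\lesssim1$.*

**Step 5.** On the final batch, of size $m$, let $\omega(\xi)=\Omega\xi$, where $\Omega$ is computed with $\xi_0=\xi$. In particular, $\omega(\tilde l_k)$ does not depend on Step 4. Define
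$$W_d=\omega(\tilde l_k)\tilde v_k^T,\qquad W_\theta=\omega(w')\tilde v_k^T+\omega(\tilde l_k)w''^T.$$
With $\langle\cdot,\cdot\rangle$ the trace inner product, the BALI estimators are
$$\hat d=\langle W_d,Y\rangle/m,\qquad \hat\theta=a^T\tilde z+\langle W_\theta,Y\rangle/m.$$

## 3 Asymptotic properties of BALI

### 3.1 Technical conditions

**Condition 1.** The rows of $X$ are i.i.d. $N(0,\Sigma)$, the rows of $E$ are i.i.d. $N(0,\Sigma_e)$, and $X$ and $E$ are independent. The eigenvalues of $\Sigma$ and $\Sigma_e$ lie in $[1/M,M]$, and $C\in\mathcal C$.

**Condition 2.** $r(s+t)L\log n\le c_0n$ for a sufficiently small constant $c_0>0$.

**Condition 3 (Lower bounds only).** We have $r>k$, $\ \min(s,t)\ge4+2\log_2r$, and
$$\min\{p/(rs)^2,\ q/(rt)^2\}\ge(npq)^{c_1}$$
for a constant $c_1>0$.

Condition 2 is, up to a logarithmic factor, the requirement that the Frobenius rate $\sqrt r\gamma$ be small. The dimension requirement in Condition 3 is the usual sparse regime for such lower bounds, as in Cai and Guo (2017). The logarithmic lower bound on $s$ and $t$ gives the layers room to overlap.

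### 3.2 Asymptotic theory of the estimators

**Theorem 1 (Error expansion).** *Under Conditions 1–2, with $E$ the noise in the final batch,*
$$\hat d-d_k=\langle W_d,E\rangle/m+\Delta_d,\qquad \hat\theta-\theta=\langle W_\theta,E\rangle/m+\Delta_\theta .$$
*The matrices $W_d,W_\theta$ are independent of $E$. With probability $1-O(n^{-1})$ their squared Frobenius norms are $O(m)$, and*
$$|\Delta_d|\lesssim\gamma^2,\qquad |\Delta_\theta|\lesssim\gamma^2+\sqrt r\lambda\gamma.\tag{6}$$
*If $a''=0$, or if every nonzero singular value is at least $1/M$, then*
$$|\Delta_\theta|\lesssim\gamma^2+\sqrt r\lambda^2.\tag{7}$$
*When $a''=0$, the estimator $\hat d\hat\theta$ of $a'^Tu_k$ has the same expansion, with $W_u=\tilde d_kW_\theta+(a^T\tilde z)W_d$ and remainder bound (7).*

Given its matrix $W$, each leading term is exactly $N(0,\nu^2/m)$ with $\nu^2=\operatorname{tr}(W\Sigma_eW^T)/m$. Obtain $\hat\nu^2$ by replacing $\Sigma_e$ with $\widehat\Sigma_e=(Y-X\bar C)^T(Y-X\bar C)/m$, computed on the final batch.

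**Theorem 2 (Asymptotic normality).** *Assume Conditions 1–2. Let the target be $d_k$ or an entry of $l_k$, $u_k$ or $v_k$. For an entry, assume that the corresponding entry of the unit singular vector is bounded away from $\pm1$. If the applicable remainder bound in Theorem 1 is $o(n^{-1/2})$, then*
$$\sqrt m\,(\text{estimator}-\text{target})/\hat\nu\ \xrightarrow{d}\ N(0,1).$$

For $s\asymp t$, the rate condition is $\sqrt r\,sL=o(\sqrt n)$ for singular vectors and $sL=o(\sqrt n)$ for singular values.

### 3.3 Minimax optimality

Fix $\alpha\in(0,1/2)$. For a target $\vartheta$, let $\mathcal L(\vartheta)$ be the infimum of the worst-case expected length over all intervals with coverage at least $1-\alpha$ throughout the model of Condition 1. Since singular vectors are identified only up to sign, we state the result for absolute values.

**Theorem 3 (Minimax lengths).** *Under Conditions 1–3, for all large $n$ and any coordinates $i$ and $j$,*
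$$\begin{aligned}
\mathcal L(d_k)&\asymp \frac1{\sqrt n}+\frac{(s+t)L}{n},\\
\mathcal L(|l_{ki}|)\asymp\mathcal L(|u_{ki}|)&\asymp \frac1{\sqrt n}+\frac{(s\sqrt r+t)L}{n},\\
\mathcal L(|v_{kj}|)&\asymp \frac1{\sqrt n}+\frac{\{\sqrt{rs(s+t)}+t\}L}{n}.
\end{aligned}$$

For example, take $r=n^{0.5}$, $s=n^{0.3}$, $t=n^{0.45}$ and $p=q=n^2$. The three lengths have orders $n^{-0.5}$, $n^{-0.45}\log n$ and $n^{-0.375}\log n$. The asymmetry anticipated by Zheng, Zhou, Fan and Lv (2025) therefore holds for the best possible procedures. The next result identifies its cause, and the cause of the rank dependence.

**Theorem 4 (Two submodels).** *Assume Conditions 1–3 and let $n$ be large.*

*(a) In the submodel where every nonzero singular value is at least $1/M$, the first two rates in Theorem 3 are unchanged, and $\mathcal L(|v_{kj}|)\asymp\mathcal L(|l_{ki}|)$.*

*(b) In the submodel $\Sigma=I_p$, all the lengths have order $n^{-1/2}+(s+t)L/n$. This upper bound holds for any known $\Sigma$ obeying Condition 1, for arbitrary rank, and without sparsity of the layers after the $k$th. In place of Conditions 2–3 it needs only $(s+t)L\le c_0n$.*

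Right vectors are harder because undetectable layers can confound them. The debiasing direction for a left vector weights layer $j$ by $d_j$, which suppresses those layers.

## 4 Discussions

Orthogonality has a measurable inferential value in sparse SVD regression. It forces the biases of $r$ nuisance layers to add in quadrature, and Theorem 3 shows that no further cancellation is possible in the worst case.

Our results concern statistical limits. The procedure uses the bounds $r,s,t,M$ and involves combinatorial optimization, and we do not know whether the same rates are attainable in polynomial time. Unlike the fixed-design theory of SOFARI, we assume a Gaussian design, a fixed target index and bounded singular values. For unknown $\Sigma$, the sharp rates remain open when $r(s+t)$ exceeds $n$, when $\min(s,t)$ is much smaller than $\log r$, and when $\Sigma^{-1}$ is assumed sparse.

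---

# Supplementary Material

Each step is analyzed conditionally on the batches used before it. We work on the intersection of $O(\log n)$ events, each failing with probability $O(n^{-2})$. The letter $K$ denotes a generic constant. Since $J\lesssim\log n$, every batch has size at least a constant times $n/\log n$. Condition 2 therefore gives the sample size requirements of Lemmas 1–2, and also $\sqrt r\gamma\to0$.

## A Proofs of Theorems 1–4 and Propositions 1–3

We first record four consequences of the constructions. Given the design, $Z(\xi,w)$ is centered Gaussian with variance at most $A^2M\|\xi\|^2\|w\|^2/m$. Hence, for fixed $\xi\in\Xi$ and $w$,
$$P\{|Z(\xi,w)|>K\|\xi\|\|w\|\sqrt{x/m}\}\le4e^{-x},\qquad 0<x\le m.\tag{A.1}$$
By Propositions 1 and 2(a), whenever the balanced set contains $S_1$,
$$\|h(\xi)\|\lesssim\sqrt r\gamma\sqrt{sL/m}\,\|\xi\|\le\sqrt{sL/m}\,\|\xi\|.\tag{A.2}$$
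The nonzero eigenvalues of $d_kI-H_0$ have magnitude at least $1/M$, and $R=(d_kI-H_0+zz^T/2)^{-1}-zz^T/2$. The same holds with tildes. Proposition 2(b) thus gives
$$\|\widetilde H_0-H_0\|+\|\widetilde R-R\|\lesssim\gamma,\tag{A.3}$$
$$\big\|g_i-Ba_{i-1}-(\widehat H_i-H)a_{i-1}/\tilde d_k\big\|\lesssim\gamma\|a_{i-1}\|.\tag{A.4}$$

### A.1 Proof of Theorem 1

**Part 1: The general bounds.** Independence holds by construction. The bounds on the Frobenius norms follow from Definition 1 and $\|w\|\lesssim1$.

Since $Hz=d_kz$,
$$2(\tilde l_k^TC\tilde v_k-d_k)=(\tilde z-z)^T(H-d_kI)(\tilde z-z)=O(\gamma^2).$$
Since also $w^T\tilde z=0$,
$$a^T\tilde z+w^TH\tilde z-\theta=\{a-(d_kI-H)w\}^T(\tilde z-z)=O(\gamma^2).$$
The last step uses Proposition 3(b), the identity $z^T(\tilde z-z)=-\|\tilde z-z\|^2/2$, and the fact that the blocks of $\tilde z-z$ are $2s$-sparse and $2t$-sparse. By (4),
$$\Delta_d=h(\tilde l_k)^T\tilde v_k+O(\gamma^2),\qquad \Delta_\theta=h(w')^T\tilde v_k+h(\tilde l_k)^Tw''+O(\gamma^2).$$
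For $\xi\in\{\tilde l_k,w'\}$, Propositions 1–2 and (A.2) give
$$|h(\xi)^T\tilde v_k|\le|h(\xi)^Tv_k|+\|h(\xi)\|\|\tilde v_k-v_k\|\lesssim\lambda\gamma\le\gamma^2.$$
It remains to bound $h^Tw''$, where $h=h(\tilde l_k)=\sum_j\beta_jv_j$. Propositions 1 and 2(c) yield
$$|\beta_j|\lesssim\lambda\gamma,\qquad d_j|\beta_j|\lesssim\lambda(\lambda+\gamma^2),\qquad\|h\|\lesssim\sqrt r\lambda\gamma\le\lambda.\tag{A.5}$$
This proves (6). If all nonzero $d_j$ are at least $1/M$, the middle inequality gives
$$\|h\|\lesssim\sqrt r\lambda(\lambda+\gamma^2)\le\sqrt r\lambda^2+\gamma^2,$$
which proves (7) in that case.

**Part 2: Left vectors.** Let $a''=0$. The bounded matrix $R-I/d_k$ has range in the span of $(l_j,0)$ and $(0,v_j)$, $j\le k$. By (A.3) and (A.5),
$$h^Tw''=d_k^{-1}\sum_{i=1}^Jh^Ta_i''+O(\gamma^2).$$
Split $a_i''=(Ba_{i-1})''+(\delta_i'')_{T^c}+(\delta_i'')_T$, where
$$(Ba_{i-1})''=d_k^{-1}\sum_{j>k}d_j(l_j^Ta_{i-1}')v_j,\qquad \sum_j|l_j^Ta_{i-1}'|\le\sqrt r\rho^{i-1}.\tag{A.6}$$

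For the first piece, (A.5) and (A.6) give
$$|h^T(Ba_{i-1})''|\lesssim\rho^i\sqrt r\lambda(\lambda+\gamma^2).$$

For the second piece, put $x=(Ba_{i-1})''_{T^c}$ and $y=(\delta_i'')_{T^c}$. Proposition 3(a) says that $\|x+y\|\le\|x\|$. By (A.6) and Proposition 2(c),
$$\|y\|^2\le2|x^Ty|\lesssim\sum_j|l_j^Ta_{i-1}'|\,d_j\|(v_j)_{T^c}\|\,\|y\|_{(t)}\lesssim i\rho^{2i}\sqrt r\gamma^2.$$
Therefore
$$|h^Ty|\lesssim\sqrt i\rho^i(\sqrt r\gamma)(r^{1/4}\lambda)\gamma\le\sqrt i\rho^i(\sqrt r\lambda^2+\gamma^2).$$

For the third piece, $a_i''$ equals $g_i''$ on $T$. Let $h_i$ and $Z_i$ be the terms in (4) for batch $i$. By (A.4),
$$|h^T(\delta_i'')_T|\lesssim|h_i(a_{i-1}')^Th_T|+|Z_i(a_{i-1}',h_T)|+\rho^i\gamma\|h\|.$$
The vector $h$ depends only on Steps 1–3 and the final design. We may condition on these and on the earlier batches of Step 4, and apply (A.1) with $x=2L$. Together with (A.2) and $m_i\gtrsim n/i^2$, this bounds the display by $Ki\rho^i\gamma\|h\|\lesssim i\rho^i\gamma^2$. Summing the three bounds over $i$ proves (7).

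**Part 3: Left factors.** With $\tilde\theta=a^T\tilde z$,
$$\hat d\hat\theta-d_k\theta=\tilde d_k(\hat\theta-\theta)+\tilde\theta(\hat d-d_k)+(d_k-\tilde d_k)(\hat\theta-\theta)+(\hat\theta-\tilde\theta)(\hat d-d_k).$$
By Proposition 2(b), Part 1 and (A.1) with $x=2L$, each factor in the last two products is $O(\gamma)$. This completes the proof. ∎

### A.2 Proof of Theorem 2

The rows of each matrix $W$ lie in $\operatorname{span}(\tilde v_k,w'')$, which is fixed before the final batch. Conditionally, $\widehat\Sigma_e$ is a Gaussian sample covariance with mean $\Sigma_e+(\bar C-C)^T\Sigma(\bar C-C)$. On this space of dimension at most two, it differs from $\Sigma_e$ by $O_P(r\gamma^2+n^{-1/2})=o_P(1)$. By Theorem 1 and Slutsky's lemma, it suffices to show that $\|W\|_F^2/m$ is bounded away from zero with probability tending to one.

Let $a$ be the coordinate vector of the target entry. Let $a^\perp$ be its projection orthogonal to $(l_k,0)$ and $(0,v_k)$, so that $\|a^\perp\|$ is bounded below. Put
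$$g=(d_kI-H)a^\perp,\qquad\Gamma=g'v_k^T+l_kg''^T.$$
Then $g'\perp l_k$ and $g''\perp v_k$. Proposition 3(b) gives $g^Tw=\|a^\perp\|^2+O(\gamma)$.

The matrix $\Gamma$ has at most $rs+1$ nonzero rows. Hence $\|\Gamma^T\varrho(\xi)\|\lesssim\sqrt r\lambda\to0$ for $\xi\in\{w',\tilde l_k\}$, and
$$\langle W_\theta,X\Gamma\rangle/m=w'^T\Gamma\tilde v_k+\tilde l_k^T\Gamma w''+o(1)=\|a^\perp\|^2+o(1).$$
Likewise $\langle W_d,X\Gamma\rangle/m=l_k^T\Gamma v_k+o(1)=o(1)$. Since $\|X\Gamma\|_F^2\lesssim m$ with probability tending to one, the Cauchy–Schwarz inequality gives the claim for $W_\theta$ and $W_u$. For $W_d$, use $\Gamma=l_kv_k^T$ instead. ∎

### A.3 Proof of Theorem 3

The three rates have orders $n^{-1/2}+\gamma^2$, $\ n^{-1/2}+\gamma^2+\sqrt r\lambda^2$ and $n^{-1/2}+\gamma^2+\sqrt r\lambda\gamma$. By Theorem 1, an interval centered at the absolute value of the estimator, with half-length a large multiple of the rate, has the required coverage. We prove the lower bounds one term at a time.

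**Part 1: Reduction.** Suppose that the target equals $\vartheta_0$ under a null law and $\vartheta_1$ throughout the support of a prior. If the null and the mixture are within total variation $1/2-\alpha$, any valid interval contains both values with null probability at least $1/2-\alpha$. Its expected length is then at least $(1/2-\alpha)|\vartheta_1-\vartheta_0|$.

If $k>1$, add to every construction $k-1$ layers with singular values $k+1,\dots,3$. Each uses its own feature and response, independent of all other coordinates. We suppress these layers. By symmetry, it is enough to treat the second entry of each vector.

Let $e_i$ and $f_j$ be the coordinate vectors in $\mathbb R^p$ and $\mathbb R^q$. The null has identity covariances and
$$C_0=2e_1f_1^T+\kappa e_2f_2^T,\qquad\kappa\in\{0,1\}.$$
Its target singular value is $2$, and its target entries are zero. For an observation $(x,y)$, put $y^\circ=y-C_0^Tx$. The vector $(x,y^\circ)$ is standard normal under the null. For an alternative $(C,\Sigma)$, the choice
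$$\Sigma_e=I-(C-C_0)^T\Sigma(C-C_0)\tag{A.7}$$
gives $\operatorname{Var}(y^\circ)=I$ and $\operatorname{Cov}(x,y^\circ)=\Sigma(C-C_0)$.

Our priors place certain *movable* coordinates at random, as in Lemma 3. Their positions do not affect the targets. Let $\eta=c_1L/(4n)$.

**Part 2: The terms $n^{-1/2}$ and $\gamma^2$.** Take $\kappa=1$ and $\Sigma=I$. The alternative
$$C=C_0+cn^{-1/2}(e_1+e_2)(f_1+f_2)^T,\qquad\Sigma_e=I,$$
has Kullback–Leibler divergence $2c^2$ from the null. It moves every target by an amount of order $n^{-1/2}$. Pinsker's inequality, with $c$ small, gives the first term.

Next take $C=C_0+\sigma(f_1+f_2)^T$ with (A.7), where $\sigma$ has $s-2$ entries equal to $\sqrt{\eta/2}$ on movable features. This matrix belongs to $\mathcal C$, and Lemma 3 applies with $F=C-C_0$. On the first two responses,
$$C^TC=\begin{pmatrix}4&0\\0&1\end{pmatrix}+\|\sigma\|^2\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
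So $d_k-2$, $\ |v_{k2}|$ and $|u_{k2}|=|v_{k2}|$ all have order $\|\sigma\|^2\asymp sL/n$. The transposed construction, with $t-2$ movable responses, gives $tL/n$.

**Part 3: Aligning many sparse orthogonal layers.** Let $G$ be a power of two and $b$ a positive integer, with $N=Gb\le r-k$ and $(b-1)s\le t/2$. Put
$$s_0=\lfloor s/2\rfloor,\qquad\mu^2=s_0\eta/5\asymp\lambda^2,\qquad\tau=\mu^2\sqrt{bN}.$$
Condition 2 implies that $\tau\le\mu^2N\to0$. Define a small angle $\varphi$ and two orthonormal vectors by
$$\sin\varphi=-\frac{2\tau}{4-\kappa^2},\qquad v=\cos\varphi\,f_1+\sin\varphi\,f_2,\qquad f^\perp=-\sin\varphi\,f_1+\cos\varphi\,f_2.$$

We now build $N$ sparse orthonormal vectors whose sum points along $f^\perp$. Let $U$ be the $G\times G$ Haar matrix. It is orthogonal, its first column is constant and positive, and each row has $1+\log_2G$ nonzero entries. The vectors
$$\bar f_i=U_{i1}f^\perp+\sum_{c=2}^GU_{ic}f_{c+1},\qquad 1\le i\le G,$$
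are orthonormal and sum to $\sqrt Gf^\perp$.

Divide $\{1,\dots,N\}$ into $G$ groups of size $b$, and let $i(j)$ be the group of $j$. Give each pair $\{j,j'\}$ within a group its own $s$ movable responses. Let $\zeta_{jj'}=-\zeta_{j'j}$ be a unit vector with equal entries on them. Set
$$\bar v_j=b^{-1/2}\Big(\bar f_{i(j)}+\sum_{j'\ne j:\ i(j')=i(j)}\zeta_{jj'}\Big).$$
Two of these unit vectors in the same group have inner product $(1-1)/b=0$. Thus $v,\bar v_1,\dots,\bar v_N$ are orthonormal, and
$$\sum_j\bar v_j=\sqrt Nf^\perp,\qquad\|\bar v_j\|_0\le2+\log_2G+(b-1)s\le t.\tag{A.8}$$

Let $\sigma_j$ be a unit vector with equal entries on its own $s_0$ movable features. At most $rs$ features and $rt$ responses are movable. Define
$$\pi=\mu\sum_j\sigma_j,\qquad D=\mu\sqrt b\sum_j\sigma_j\bar v_j^T,$$
$$\Sigma=I+e_1\pi^T+\pi e_1^T,\qquad C=C_0-\tau e_1f^{\perp T}+D,$$
and use (A.7). Both covariance matrices converge to the identity in operator norm. By (A.8), $D^T\pi=\tau f^\perp$, and hence
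$$\Sigma(C-C_0)=D-\tau\pi f^{\perp T}.$$
All nonzero rows of this matrix are movable. So the covariance of $(x,y^\circ)$ differs from the identity only through the block
$$F=[\,\pi,\ D-\tau\pi f^{\perp T}\,]$$
between the movable features and $(x_1,y^\circ)$.

We have $\|F\|\le(1+\tau)\mu\sqrt N+\mu\sqrt b\to0$. Each row has squared norm at most $\mu^2\{1+(1+\tau)^2\}/s_0\le\eta$ on the fixed columns. Each movable column has squared norm $2\mu^2/s\le\eta$. By Lemma 3, the total variation between the mixture and the null tends to zero.

It remains to exhibit the SVD of $C$. The matrix $C_1=C_0-\tau e_1f^{\perp T}$ satisfies
$$u:=C_1v=2\cos\varphi\,e_1+\kappa\sin\varphi\,e_2,\qquad C_1f^\perp=-(2\sin\varphi+\tau)e_1+\kappa\cos\varphi\,e_2.$$
These two vectors are orthogonal by the choice of $\varphi$.

**Part 4: Weak layers and the term $\sqrt r\lambda\gamma$.** Take $\kappa=0$ and
$$b=\min\{r-k,\ 1+\lfloor t/(2s)\rfloor\},$$
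and let $G$ be the largest power of two not exceeding $(r-k)/b$. Then $C_1f^\perp=0$, so
$$C=uv^T+\mu\sqrt b\sum_j\sigma_j\bar v_j^T$$
is an SVD satisfying (3). Since $N\asymp r$,
$$|v_{k2}|=\tau/2\asymp\min\{r\lambda^2,\sqrt r\lambda\gamma\}.$$
If the second term is the smaller, this is the required bound. Otherwise $\sqrt r\lambda\gamma\le\gamma^2$, and Part 2 already gives it.

**Part 5: Strong layers and the term $\sqrt r\lambda^2$.** Take $\kappa=b=1$, and let $G=N$ be the largest power of two not exceeding $r-k$. Write $C_1f^\perp=\kappa'e^\perp$, with $e^\perp$ a unit vector and $\kappa'\to1$.

Add the same deterministic matrix $\kappa'\sum_{c=2}^Ge_{c+1}f_{c+1}^T$ to $C_0$ and $C$. This leaves $C-C_0$, and hence the total variation bound, unchanged. Put $\bar e_j=U_{j1}e^\perp+\sum_{c=2}^GU_{jc}e_{c+1}$. Orthogonality of $U$ gives
$$C=uv^T+\sum_{j=1}^N(\kappa'\bar e_j+\mu\sigma_j)\bar f_j^T.$$
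The left vectors in this sum are orthogonal to each other and to $u$. Their norms tend to one, and each has at most $2+\log_2G+s_0\le s$ nonzero entries. Thus $C$ and the new $C_0$ belong to $\mathcal C$. Finally,
$$|u_{k2}|=|v_{k2}|=2\tau/3\asymp\sqrt r\lambda^2,$$
and $|l_{k2}|$ has the same order. This completes the proof. ∎

### A.4 Proof of Theorem 4

For (a), the upper bounds follow from (6) and (7). Parts 2 and 5 of Section A.3 use only matrices whose nonzero singular values exceed $1/M$, so they give the lower bounds.

For (b), Part 2 of Section A.3 has $\Sigma=I$ and gives the lower bound. For the upper bound, take $\Omega=X\Sigma^{-1}$ in every batch, omit Steps 1 and 3, and set $T=\emptyset$. In Step 2, minimize over the enlarged class in which only the first $k$ layers must be sparse.

Now $\xi^T\widehat Cw$ is an average of i.i.d. products of Gaussian variables with mean $\xi^TCw$. By Bernstein's inequality, (4) holds with $h=0$ and a form $Z$ satisfying (A.1). Lemma 1 applies in every batch because $(s+t)L/m_i\lesssim\gamma^2\log(1/\gamma)$ is small.

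The proofs of Propositions 2(b) and 3 use the rank and the sparsity of later layers only to control $h$ and $|T|$, so they remain valid. Part 1 of Section A.1 then gives an error of order $O_P(n^{-1/2})+O(\gamma^2)$ for $\hat d$ and $\hat\theta$, uniformly over the class, and hence also for their product. ∎

### A.5 Proof of Proposition 1

We have $\beta_j=\varrho(\xi)^Tu_j=\varrho(\xi)^T(u_j)_{S^c}$, and $(u_j)_{S^c}$ is $s$-sparse. This gives the first bound. The second follows because orthonormality of the $v_j$ implies both $\|h(\xi)\|^2=\sum_j\beta_j^2$ and $\|C_{S^c}\|_F^2=\sum_j\|(u_j)_{S^c}\|^2$. ∎

### A.6 Proof of Proposition 2

**(a)** The smallest singular value of an $m\times j$ standard Gaussian matrix is at least $\sqrt m-\sqrt j-x$ with probability at least $1-e^{-x^2/2}$. A union bound therefore gives $\|X\beta\|^2\gtrsim m\|\beta\|^2$ for all $2rs$-sparse $\beta$. Markov's inequality gives $\|X\|_F+\|E\|_F\lesssim(npq)^2$.

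Discretizing each $d_j,l_j,v_j$ produces an $(npq)^{-5}$-net of $\mathcal C$ in Frobenius norm with log cardinality $O(r(s+t)L)$. Given $X$, a Gaussian union bound shows that every net point $C'$ satisfies
$$\langle E,X(C'-C)\rangle\lesssim\|X(C'-C)\|_F\sqrt{r(s+t)L}.$$
For $\Delta=\bar C-C$, the least squares inequality now yields
$$\|X\Delta\|_F^2\le2\langle E,X\Delta\rangle\lesssim(\|X\Delta\|_F+1)\sqrt{r(s+t)L}.$$
Since $\Delta$ has at most $2rs$ nonzero rows, (a) follows. In particular $\|C_{S_1^c}\|_F\lesssim\sqrt r\gamma$, which establishes (A.2).

**(b)** By (A.1), (A.2) and Lemma 1, $\|\widehat C-C\|_{\rm sp}\lesssim\gamma$ in Step 2. Hence
$$\|\widetilde C-C\|_{\rm sp}\lesssim\gamma.\tag{A.9}$$
Restrict both matrices to the rows and columns used by the first $k$ layers of either one. The restrictions differ by $O(\gamma)$ in operator norm. Each keeps its first $k$ singular triples, because its remaining part is still orthogonal to those triples on both sides and does not increase in norm.

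Weyl's inequality bounds $|\tilde d_j-d_j|$. For the vectors, apply the Davis–Kahan theorem to the dilations. In the form of Yu et al. (2015), it says that a unit eigenvector moves, up to sign, by at most $2^{3/2}$ times the norm of the perturbation divided by its eigengap. The relevant gaps are at least $1/M$.

**(c)** Since $\widetilde C$ vanishes outside rows $S_2$ and columns $T$, (A.9) gives $\|C_{S_2^c}\|_{\rm sp}\lesssim\gamma$, together with the analogous bound for columns. Applying these to $Cv_j=u_j$ and $C^Tl_j=d_jv_j$ proves the first two claims.

In Step 3, $\|w_\xi\|\le M$ and $\log|\mathcal N|\lesssim sL$. By (A.1), (A.2) and Lemma 1,
$$\max_{\xi\in\mathcal N}\|(\widehat C-C)w_\xi\|_{(s)}\lesssim\lambda.$$
The true row support is a candidate for $S_3$ and has objective value $O(\lambda)$. It follows that $\|(Cw_\xi)_{S^c}\|_{(s)}\lesssim\lambda$ for all $\xi\in\mathcal N$.

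Choose $\xi\in\mathcal N$ within $1/n$ of $l_j$. On the union of the supports of $w_\xi$ and $v_j$, the vector $w_\xi$ is a best $t$-sparse approximation of $\widetilde C^T\xi$. Thus
$$\|w_\xi-d_jv_j\|\le2\|\widetilde C^T\xi-d_jv_j\|_{(2t)}\lesssim\gamma.$$
Consequently,
$$d_j\|(u_j)_{S^c}\|\le\|(Cw_\xi)_{S^c}\|_{(s)}+\|C_{S^c}\|_{\rm sp}\|w_\xi-d_jv_j\|\lesssim\lambda+\gamma^2.\qquad∎$$

### A.7 Proof of Proposition 3

**(a)** Condition on $a_{i-1}$. Apply (4), (A.1), (A.2) and Lemma 1 to pairs $(\xi,a_{i-1}'')$ with $\xi$ $s$-sparse, and to pairs $(a_{i-1}',y)$ with $y$ $t$-sparse. Together with (A.4), this gives $|g_i-Ba_{i-1}|_*\le\epsilon_i$ when $A_1$ is large. Hence $|\delta_i|_*\le2\epsilon_i$.

The vector equal to $g_i$ on the response coordinates $T$ and to $Ba_{i-1}$ elsewhere is feasible in (5). That problem separates over the two blocks, which proves the inequality on $T^c$. Feasibility and $|T|\le rt$ also give
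$$\|a_i\|\le\|Ba_{i-1}\|+\sqrt r\epsilon_i\le\big(1-M^{-2}+KA_1\sqrt{r\gamma^2J}\big)\|a_{i-1}\|\le\rho\|a_{i-1}\|$$
for small $c_0$. When $T=\emptyset$, the term $\sqrt r\epsilon_i$ is absent. Finally, $m_i\gtrsim n/i^2$ gives $\epsilon_i\lesssim i\rho^i\gamma$.

**(b)** Part (a) gives $\|\bar a\|\lesssim1$ and hence $\|w\|\lesssim1$. Also $\widetilde R\tilde z=0$, so $w^T\tilde z=0$. Since $\rho^J\le\gamma$,
$$|(I-B)\bar a-a|_*=\Big|\sum_{i=1}^J\delta_i-Ba_J\Big|_*\lesssim\gamma.$$
The identity $(d_kI-H)R=I-B-zz^T/2$ and (A.3) now prove the claim, with $c=-z^T\bar a/2$. ∎

## B Some key lemmas and their proofs

### B.1 Lemma 1 and its proof

**Lemma 1.** *Let $L\le D\le m/8$. Consider at most $e^D$ pairs of subspaces, each of dimension at most $D$. If a random bilinear form $Z$ satisfies (A.1) at every fixed pair of vectors from these pairs of subspaces, then with probability at least $1-4n^{-2}$,*
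$$|Z(\xi,w)|\lesssim\sqrt{D/m}\,\|\xi\|\|w\|$$
*simultaneously on all of them.*

*Proof.* Each unit sphere has a $1/4$-net of size at most $9^D$. The supremum of a bilinear form over two spheres is at most twice its maximum absolute value over the nets. There are at most $e^{6D}$ pairs of net points. Apply (A.1) with $x=8D$. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Assume Condition 1, $|S|\le m/4$, and that $sL/m$ is sufficiently small. For large $A$, balancing weights exist with probability $1-O(n^{-2})$.*

*Proof.* In this proof, subscripts $S$ denote submatrices and subvectors. Let $\widehat\Sigma_S=X_S^TX_S/m$, and let $P$ project onto the orthogonal complement of the columns of $X_S$. By the singular value bound in Section A.6, $\|\widehat\Sigma_S^{-1}\|\le16M$ with probability at least $1-e^{-m/32}$. Condition on such an $X_S$ and define
$$\Omega^\circ\xi=X_S\widehat\Sigma_S^{-1}\xi_S+\frac{m}{m-|S|}PX\Sigma^{-1}\xi.$$
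This matrix depends on $\Sigma$ and serves only to prove that the constraints in Definition 1 are feasible. It satisfies $X_S^T\Omega^\circ\xi/m=\xi_S$.

Fix unit vectors $\beta,\xi$. Population regression on the features in $S$ gives
$$X\beta=X_S\pi+g,\qquad X\Sigma^{-1}\xi=X_S\Sigma_{SS}^{-1}\xi_S+\bar g.$$
Here $(g,\bar g)$ is independent of $X_S$ and has i.i.d. Gaussian rows, with bounded variances and covariance $\beta^T\xi-\pi^T\xi_S$. Therefore
$$\beta^T\varrho(\xi)=\frac{g^TX_S\widehat\Sigma_S^{-1}\xi_S}{m}+\Big\{\frac{g^TP\bar g}{m-|S|}-(\beta^T\xi-\pi^T\xi_S)\Big\}.$$
The first term is centered Gaussian with variance $O(1/m)$. By rotation invariance, the second is a centered average of $m-|S|$ i.i.d. products of Gaussians. Bernstein's inequality shows that this bilinear form satisfies (A.1). Lemma 1, with $\beta$ $s$-sparse, $\xi\in\Xi$ and $D\asymp sL$, gives the second constraint.

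Finally,
$$\|\Omega^\circ\xi\|^2\le m\,\xi_S^T\widehat\Sigma_S^{-1}\xi_S+2\|\bar g\|^2\lesssim m$$
with probability at least $1-e^{-m}$. A union bound over $1/4$-nets of the subspaces forming $\Xi$ gives the third constraint. ∎

### B.3 Lemma 3 and its proof

Consider a matrix $F$ whose rows and columns are labeled by distinct feature or response coordinates. At most $2r$ features and $2r$ responses have fixed positions. The other labels, at most $rs$ features and $rt$ responses, are movable.

Give each movable feature a block of $\lfloor p/(2rs)\rfloor$ positions and each movable response a block of $\lfloor q/(2rt)\rfloor$ positions. Choose these blocks disjoint from each other and from the fixed positions. Place every movable label independently and uniformly in its block. Given the placement, let $Q$ be the centered Gaussian law on $\mathbb R^{p+q}$ whose covariance is the identity except for the block $F$ between row and column coordinates, and its transpose.

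**Lemma 3.** *Assume Condition 3 and let $\eta=c_1L/(4n)$. Suppose that:*

- *$\|F\|\le1/2$, and $F$ vanishes wherever a fixed row meets a fixed column;*
- *every movable row has squared norm at most $\eta$ on the fixed columns;*
- *every movable column has squared norm at most $\eta$.*

*Then the total variation between the mixture of $Q^{\otimes n}$ and $N(0,I)^{\otimes n}$ tends to zero.*

*Proof.* Assign each block to the side, row or column, of its label. All placements then share one partition of the coordinates. Let $F_1,F_2$ be the cross-covariance matrices for two independent placements. Gaussian integration gives
$$1+\chi^2=\mathbb E\det(I-F_1^TF_2)^{-n}.$$

Let $P_1$ project onto the fixed rows and the movable rows whose two positions coincide. Define $P_2$ likewise for columns. Since the blocks are disjoint,
$$F_1^TF_2=F_1^TP_1F_2,\qquad F_2F_1^T=F_2P_2F_1^T,\qquad P_1F_1P_2=P_1F_2P_2=:F_0.$$
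Sylvester's determinant identity and $\|F_0\|\le1/2$ yield
$$\det(I-F_1^TF_2)=\det(I-F_0F_0^T)\ge\exp(-2\|F_0\|_F^2).$$
By the hypotheses, $\|F_0\|_F^2$ is at most $\eta$ times the number of coincidences. The coincidences are independent. Each has probability at most $4rs/p$ for a feature and $4rt/q$ for a response. Therefore
$$1+\chi^2\le\exp\Big[4e^{2n\eta}\Big\{\frac{(rs)^2}{p}+\frac{(rt)^2}{q}\Big\}\Big]\le\exp\{8(npq)^{-c_1/2}\}\to1.$$
Total variation is at most $\sqrt{\chi^2}/2$, which completes the proof. ∎
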